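# The Optimal Exponent in the Chernoff Bound for the Sum of Nonidentical Bernoulli Random Variables with Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the sum of $n$ Bernoulli random variables with parameters $0<p_i<1$ that are only $\lceil\kappa n\rceil$-wise independent. For fixed $\kappa\in(0,1]$, fixed relative deviation from the mean, and fixed values of $n^{-1}\sum p_i$ and $n^{-1}\sum p_i^2$, we determine the largest possible upper tail probability in closed form, up to a factor polynomial in $n$. Its exponential rate equals the optimal rate for independent variables exactly when $\kappa$ is at least an explicit threshold. From that threshold on, the rate improves on both refinements of the Chernoff bound given by Xia under full independence, provided the $p_i$ are not all equal.

*Key words:* Chernoff bound, Bernoulli random variable, $k$-wise independence, Krawtchouk polynomial

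## 1 Earlier Refinements of the Chernoff Bound

Let $X=X_1+\dots+X_n$, where $X_i$ is a Bernoulli random variable with mean $p_i\in(0,1)$. Put $p=n^{-1}\sum p_i$, $\nu=n^{-1}\sum p_i^2$ and $\sigma^2=\nu-p^2$. Fix $\delta>0$ such that $m=(1+\delta)np<n$. For independent $X_i$, Xia (2008, Theorems 2.2 and 3.2) proved $P\{X>m\}\le\theta^n$ with either of the bases

$$\theta_{EXP}=\min_{z\ge1}z^{-\delta p}e^{(p-\nu)(z-1-\log z)},\qquad
\theta_{AG}=\min_{z\ge1}z^{-(1+\delta)p}\Big(1+p(z-1)-\frac{\sigma^2(z-1)^2}{2z}\Big). \tag{1}$$

In this paper the $X_i$ are only $k$-wise independent, meaning that any $k$ of them are independent. We find the best base as a function of $p$, $\nu$, $\delta$ and the ratio $k/n$.

Write $\bar x=1-x$, and let

$$a=\frac{p-\nu}{1-p},\qquad \eta=\frac{1-p}{1-a},\qquad b=a+\frac{\delta p}{\eta}.$$

Then $0<a<b<1$, $0<\eta\le1$ and $n-m=\eta n\bar b$. The distribution with mass $\eta$ at $a$ and mass $\bar\eta$ at $1$ has first two moments $p$ and $\nu$. Define

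$$\theta_{OPT}=\Big[\Big(\frac ab\Big)^{b}\Big(\frac{\bar a}{\bar b}\Big)^{\bar b}\Big]^{\eta},\qquad
\tau^*=\begin{cases}\dfrac{b-2a}{1-2a}&\text{if } a<\frac12\text{ and } b>4a\bar a,\\[2mm]
2\big(\sqrt{b\bar a}-\sqrt{a\bar b}\big)^2&\text{otherwise,}\end{cases} \tag{2}$$

and $\kappa^*=\eta\tau^*$.

Given $\kappa\in(0,1]$, let $\tau=\min(\kappa/\eta,\tau^*)$. Let $r=(\tau-2a)/(1-2a)$ if $\tau>2a$, and $r=0$ otherwise. Let $s=(\tau-r)/2$, and let $y$ be the least positive solution of

$$s=y\Big(\frac{(b-r)\bar a}{1+y}-a\bar b\Big), \tag{3}$$

which reduces to a quadratic equation. The new base is

$$\theta(\kappa)=\Big[\Big(\frac{a\bar ay^2}{s}\Big)^{\tau/2}\Big(\frac{(1+ay)^2}{1-r-s}\Big)^{1-\tau/2}\Big(\frac{b-r}{b(1+y)^2}\Big)^{b}\Big]^{\eta}. \tag{4}$$

Theorems 3.3 and 4.3 show that, for fixed $p,\nu,\delta,\kappa$ and all large $n$,

$$n^{-C}\theta(\kappa)^n\le\sup P\{X>m\}\le Cn^4\theta(\kappa)^n. \tag{5}$$

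The supremum is over all $\lceil\kappa n\rceil$-wise independent families with the given $p$ and $\nu$, and $C$ depends on $p,\nu,\delta,\kappa$. Moreover, $\theta(\kappa)=\theta_{OPT}$ for $\kappa\ge\kappa^*$, while $\theta(\kappa)>\theta_{OPT}$ for $\kappa<\kappa^*$. We do not determine the power of $n$ in (5), and (5) does not cover $k=o(n)$.

For independent variables, the first bound in (1) is a case of the inequality of Bennett (1962), and Zheng (2017) applied a refined arithmetic mean-geometric mean inequality to bounded summands. In that setting $\theta_{OPT}$ comes from a two-point moment argument of the kind used by Bennett and by Hoeffding (1963), and we claim no novelty for it.

The closest work under limited independence is that of Schmidt, Siegel and Srinivasan (1995). Using elementary symmetric polynomials, they showed that Hoeffding's bound, which ignores $\nu$, holds once $k\ge\lceil\delta np/(1-p)\rceil$. By comparison, $\kappa^*\sim\delta^2p^2/(2(p-\nu))$ as $\delta\to0$. For $p_i=1/2$ and $\delta=0.2$, their condition is $k\ge0.2n$, whereas $\kappa^*\approx0.0202$. The moment bounds in that paper, in Bellare and Rompel (1994) and in Skorski (2022) apply to smaller $k$, but they can lose a factor exponential in $k$.

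Benjamini, Gurel-Gurevich and Peled (2012) and Peled, Yadin and Yehudayoff (2011) studied identical $p_i$, in particular the event $\{X=n\}$. We follow them in using linear programming duality and Krawtchouk polynomials. The second expression for $\tau^*$ corresponds to the known asymptotic position of the extreme Krawtchouk zeros (see Levenshtein, 1995). To our knowledge, the full formula (5) is new even for identical $p_i$.

## 2 A Substitute for the Moment Generating Function

Fix $z\ge1$, $L\ge1$ and $\xi\in(0,1)$. Call a triple $(\alpha,\beta,\gamma)$ *feasible* if $\alpha\ge1$, $\beta,\gamma\ge0$ and $(\alpha+\beta)^2+\gamma\ge z$. For such a triple, $(\alpha+\beta x)^2+\gamma x\ge z^x$ at $x=0,1$. Its *cost* is

$$c(\xi)=(\alpha+\beta\xi)^2+L^2\beta^2\xi\bar\xi+L\gamma\xi .$$

Let $B(\xi;z,L)$ be the least cost of a feasible triple. The triple $(\sqrt z,0,0)$ shows that $B\le z$. For $y\ge0$, put

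$$\lambda_0=\bar\xi\big(1-(L^2-1)\xi y\big),\qquad \lambda_1=\xi\Big(1+\frac{(L^2-1)\bar\xi y}{1+y}\Big). \tag{6}$$

**Lemma 2.1** *With $1/0=\infty$, let*

$$y=\min\Big\{\sqrt z-1,\ \frac1{(L^2-1)\xi},\ \frac1{(L\bar\xi-\xi)_+}\Big\}.$$

*Then $B=\lambda_0+\lambda_1z$. According as the first, second or third term attains the minimum, an optimal triple is*

$$\text{(I) }(1,y,0),\qquad\text{(II) }\Big(\frac{\sqrt z}{1+y},\frac{y\sqrt z}{1+y},0\Big),\qquad\text{(III) }\big(1,y,z-(1+y)^2\big).$$

*In case (III), $\lambda_1=L\xi$, $1+\xi y=L\bar\xi y$ and $L\xi\le\bar\xi$.*

**Proof:** For complex $\alpha,\omega$ and any $y\ge0$,

$$|\omega-\alpha|^2\ge(|\omega|-|\alpha|)^2=\frac{y|\omega|^2}{1+y}-y|\alpha|^2+\frac{(|\omega|-(1+y)|\alpha|)^2}{1+y}.$$

With $\beta=\omega-\alpha$, this gives

$$|\alpha+\beta\xi|^2+L^2\xi\bar\xi|\beta|^2=\bar\xi|\alpha|^2+\xi|\omega|^2+(L^2-1)\xi\bar\xi|\beta|^2\ge\lambda_0|\alpha|^2+\lambda_1|\omega|^2, \tag{7}$$

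with equality when $\beta=y\alpha$. Our choice of $y$ ensures $\lambda_0\ge0$, with equality in case (II), and $\lambda_1\le L\xi$, with equality in case (III). Hence every feasible triple costs at least $\lambda_0+\lambda_1z$, and the listed triples attain this value. In case (III), $(L^2-1)\xi\le L\bar\xi-\xi=1/y$, which gives the remaining assertions. ∎

In particular, $B(\xi;z,1)=\bar\xi+\xi z$ is the usual generating function. The next lemma brings in $\nu$.

**Lemma 2.2** *For all $z,L\ge1$,*

$$z^{-m}\prod_{i=1}^nB(p_i;z,L)\le\big(z^{-b}B(a;z,L)\big)^{\eta n}.$$

**Proof:** We claim that $\phi(\xi)=\bar\xi^{-1}\log(B(\xi;z,L)/z)$ is concave on $(0,1)$. Granting this, Jensen's inequality with weights $\bar p_i/(n\bar p)$ gives

$$\sum_i\log\frac{B(p_i;z,L)}z=\sum_i\bar p_i\phi(p_i)\le n\bar p\,\phi(a)=\eta n\log\frac{B(a;z,L)}z.$$

This is the lemma, since $n-m=\eta n\bar b$.

Fix a point $\xi$, and let $c(\cdot)$ be the cost function of its optimal triple. Replacing $B$ by $c$ in $\phi$ gives a smooth function $\phi_c\ge\phi$ that agrees with $\phi$ at $\xi$. It suffices to show $\phi_c''(\xi)\le0$. Indeed, if the continuous function $\phi$ were not concave, then for some $\epsilon>0$ the function $\phi(\xi)-\epsilon\xi^2$ minus a suitable affine function would have an interior minimum. At that point $\phi_c''\ge2\epsilon$.

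At $\xi$, put $v=\bar\xi c'/c$, $w=-\bar\xi^2c''/(2c)\ge0$ and $\rho=z/c\ge1$. Differentiation gives $-\bar\xi^3\phi_c''=v^2-2v+2w+2\log\rho$. So we must prove

$$(v-1)^2+2w+2\log\rho\ge1. \tag{8}$$

We use the inequality $2\log(1+t)\ge2t-t^2$ for $t\ge0$.

In cases (I) and (II), the quadratic $c$ satisfies $c(1)=z$, so $\rho=1+v-w$. Hence $v\ge\rho-1\ge0$, and

$$v^2-2v+2w+2\log\rho=v^2-2(\rho-1)+2\log\rho\ge v^2-(\rho-1)^2\ge0.$$

In case (III), let $\ell=1/L$ and $\pi=L\gamma\xi/c\in[0,1)$. The relation $1+\xi y=L\bar\xi y$ gives $c-L\gamma\xi=L^2\bar\xi y^2$ and

$$v=\bar\pi\big(2\bar\xi(1+\ell)-1\big)+\pi\frac{\bar\xi}{\xi},\qquad w=\bar\pi\bar\xi(1-\ell^2),\qquad \rho=\bar\pi\bar\xi(1+\ell)^2+\pi\frac\ell\xi .$$

Since $\bar\xi/\xi\ge L$, we have $\bar\xi(1+\ell)\ge1$ and $\ell/\xi\ge1+\ell$. With $t=\pi(1-\ell)\ge0$, it follows that

$$v-1\ge t/\ell,\qquad w\ge1-\ell-t,\qquad\rho\ge1+\ell.$$

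If $\ell\ge2/3$, then $2\log\rho\ge\log(25/9)>1$. Otherwise, since $t^2/\ell^2-2t\ge-\ell^2$, the left side of (8) is at least

$$-\ell^2+2(1-\ell)+(2\ell-\ell^2)=2-2\ell^2>1. \qquad ∎$$

Now define $g(L)=\inf_{z\ge1}z^{-b}B(a;z,L)$ and $z^*=b\bar a/(a\bar b)$.

**Lemma 2.3** *The infimum is attained at a point $z(L)\in(1,z^*]$ that is continuous and nonincreasing in $L$. The quantity (4) is well defined, and*

$$\theta(\kappa)^{1/\eta}=\max_{L\ge1}L^{-\kappa/\eta}g(L). \tag{9}$$

*The function $\theta$ is strictly decreasing on $(0,\kappa^*]$ and equals $\theta_{OPT}$ for $\kappa\ge\kappa^*$.*

*Suppose further that $\tau=\kappa/\eta\le\tau^*$. Take $y,\lambda_0,\lambda_1$ from Lemma 2.1 at $(a;z(L),L)$, where $L$ is the maximizer in (9). Then $\lambda_0>0$ and*

$$g(L)=(\lambda_1/b)^b(\lambda_0/\bar b)^{\bar b}. \tag{10}$$

*Moreover, either $\tau<2\min(a,\bar a)$, or else $\tau\ge2a$ and $\lambda_1=La<\bar a$.*

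**Proof:** Take $\xi=a$ in Lemma 2.1. The ratio $\lambda_0/\lambda_1$ is continuous in $(z,L)$ and nonincreasing in $z$. It is also nonincreasing in $L$. This is clear in cases (I) and (II), and in case (III) the ratio equals $\bar a(\bar a-La)/(a(L\bar a-a))$. At $z=1$ the ratio is $\bar a/a>\bar b/b$. Therefore the equation $\lambda_0/\lambda_1=z\bar b/b$ has a unique solution $z(L)\in(1,z^*]$, which is continuous and nonincreasing in $L$.

At $z=z(L)$ we have $\lambda_0=\bar bB>0$ and $\lambda_1z=bB$, so case (II) does not occur. By (7) and the arithmetic mean-geometric mean inequality,

$$B(a;z',L)\ge\lambda_0+\lambda_1z'\ge B\cdot(z'/z)^b\qquad\text{for all }z'\ge1.$$

So $z(L)$ is a minimizer, and (10) holds.

At this minimizer, define

$$s=L^2a\bar ay^2/B,\qquad r=La\gamma/B,\qquad\tau(L)=2s+r.$$

The number $g(L)$ is the minimum of $z^{-b}c(a)$ over a set of $(z,\alpha,\beta,\gamma)$ that does not depend on $L$, and our minimizer is continuous in $L$. We may therefore differentiate with the minimizer held fixed, which gives

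$$\frac{d\log g}{d\log L}=\tau(L). \tag{11}$$

We next show that $\tau(L)$ determines $L$. In case (III), $\lambda_0>0$ gives $La<\bar a$, so $a<1/2$. Also, $1+ay=L\bar ay$ gives $s=a(1-r)$, so $\tau(L)=2a+(1-2a)r$. Outside case (III), $r=0$ and $L\bar ay<1+ay$, so $s<a$. In both situations $r$ and $s$ are obtained from $\tau(L)$ by the rule in Section 1.

Next, $b-r=\lambda_1(1+y)^2/B$ and $\bar b=\lambda_0/B$. Substituting (6) shows that (3) holds. The right side of (3) is strictly concave in $y$, and its derivative at our $y$ is $(\bar a\lambda_1-a\lambda_0)/B\ge0$. Thus $y$ is the least positive solution. Equation (3) also gives $s<\bar a$, which completes the proof of the stated alternative for $\tau(L)$. Finally,

$$B=\frac{(1+ay)^2}{1-r-s},\qquad z=\frac{b(1+y)^2}{b-r},\qquad L^2=\frac{sB}{a\bar ay^2}. \tag{12}$$

Hence the positive continuous function $\tau(L)$ is injective. It tends to $0$ as $L\to\infty$, because then $r=0$ and $y\le1/((L^2-1)a)$. So it is strictly decreasing.

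At $L=1$ we have $z=z^*$, $B=\bar a/\bar b$ and $g(1)=\theta_{OPT}^{1/\eta}$. Case (I) holds there exactly when $(1-2a)(\sqrt{z^*}-1)\le1$, that is, when $a\ge1/2$ or $b\le4a\bar a$. In that event $r=0$ and $s=a\bar b(\sqrt{z^*}-1)^2$. Otherwise $1-r=\bar ay^2/B=\bar b/(1-2a)^2$. Either way, $\tau(1)=\tau^*$.

By (11), the maximum in (9) is attained only at the $L$ with $\tau(L)=\min(\kappa/\eta,\tau^*)$. Substituting (12) gives (4). Distinct values of $\kappa\le\kappa^*$ have distinct unique maximizers $L\ge1$, which gives the strict monotonicity. ∎

## 3 Refinement Using Nonnegative Polynomials of Degree $k$

Let $S_j(u)$ be the $j$th elementary symmetric polynomial of a finite family $u=(u_i)$. For positive $u_i$, the first step in the next proof is the classical relation between the mean and the mode of a Bernoulli sum (Darroch, 1964; Samuels, 1965). We need it for numbers of both signs.

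**Lemma 3.1** *Suppose all $u_i>-1$. Let*

$$h(t)=\sum_i\frac{tu_i}{1+tu_i},\qquad j(u)=\Big\lfloor\max_{0\le t\le1}h(t)\Big\rfloor,\qquad A=\max(1,S_1(u)).$$

*Then $\prod_i(1+u_i)\le eA\,S_{j(u)}(u)$.*

**Proof:** We first show by induction on $j\ge1$ that $h(1)\ge j$ implies $1=S_0\le S_1\le\dots\le S_j$. For $j=1$, this follows from $S_1\ge h(1)$.

For $j\ge2$, let a superscript $(i)$ denote the omission of $u_i$. Since $u_i/(1+u_i)<1$, the induction hypothesis applies after this omission, and

$$u_iS^{(i)}_{j-1}-\frac{u_i}{1+u_i}S_{j-1}=\frac{u_i^2}{1+u_i}\big(S^{(i)}_{j-1}-S^{(i)}_{j-2}\big)\ge0.$$

Summing over $i$ gives $jS_j\ge h(1)S_{j-1}\ge jS_{j-1}$, which completes the induction.

Now let $j=j(u)$. For $1\le l\le j$, let $t_l\in(0,1]$ be the first point where $h$ equals $l$. Applying the claim to $t_lu$ gives $S_l\ge S_{l-1}/t_l$, and so $S_j\ge1/(t_1\cdots t_j)$. Since $h(t)\le tA$, we have $h(t)\le\#\{l:t_l\le t\}+\min(1,tA)$ on $[0,1]$. Therefore

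$$\log\prod_i(1+u_i)=\int_0^1\frac{h(t)}t\,dt\le\sum_{l=1}^j\log\frac1{t_l}+1+\log A. \qquad ∎$$

The next lemma replaces the exponential Markov inequality. The idea is to deform a constant function gradually into $z^X$, and to stop for each outcome just before the degree needed for that outcome exceeds $k$.

**Lemma 3.2** *Let the $X_i$ be $k$-wise independent, and let $\Lambda,T\ge1$ be integers. Let $(z_t,L_t)\in[1,\Lambda]^2$ for $0\le t\le T$, with $z_0=1$ and $L_T=1$. Suppose that $\log z_t$ and $\log L_t$ change by at most $1/n$ at each step. Then*

$$P\{X\ge m\}\le C_\Lambda Tn^3W,\qquad\text{where } W=\max_{t}L_t^{-k}z_t^{-m}\prod_{i=1}^nB(p_i;z_t,L_t),$$

*and $C_\Lambda$ depends only on $\Lambda$.*

**Proof:** At time $t$, assign to coordinate $i$ the optimal triple of Lemma 2.1 for $(p_i;z_t,L_t)$. Pass from $t$ to $t+1$ by changing one coordinate at a time. This produces $nT+1$ assignments, which we call stages. In each of them, $\beta_i/\alpha_i\le\Lambda$.

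*The polynomials.* Fix a stage. For $x\in\{0,1\}^n$, put

$$F_i(x_i)=(\alpha_i+\beta_ix_i)^2+\gamma_ix_i,\qquad u_i=\frac{\beta_i(x_i-p_i)}{\alpha_i+\beta_ip_i}\in(-1,\Lambda].$$

Summing over $I\subseteq\{1,\dots,n\}$ and $j\ge0$, define

$$Q_d(x)=\sum_{|I|+2j=d}\ \prod_{i\in I}\gamma_ix_i\ \prod_{i\notin I}(\alpha_i+\beta_ip_i)^2\ S_j\big((u_i)_{i\notin I}\big)^2 .$$

This polynomial has degree at most $d$ and is nonnegative on $\{0,1\}^n$. Let $\mathbf E_0$ denote expectation under full independence. The $u_i$ are then independent and centered, so

$$\sum_dL^d\,\mathbf E_0Q_d=\prod_{i=1}^n\big((\alpha_i+\beta_ip_i)^2+L^2\beta_i^2p_i\bar p_i+L\gamma_ip_i\big). \tag{13}$$

For $d\le k$, we have $\mathbf EQ_d(X_1,\dots,X_n)=\mathbf E_0Q_d$.

Consider a stage between $t$ and $t+1$. Changing $\log L$ by $1/n$ changes a cost by a factor of at most $e^{2/n}$. By rescaling triples, changing $\log z$ by $1/n$ changes $B$ by a factor of at most $e^{1/n}$. Hence the right side of (13) at $L=L_t$ is at most $e^5\prod_iB(p_i;z_t,L_t)$, and

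$$z_t^{-m}\,\mathbf EQ_d\le e^5\Lambda^{k-d}W\qquad(d\le k). \tag{14}$$

At the last stage, (13) with $L=1$ gives

$$z_T^{-m}\sum_{d\le k}\mathbf EQ_d\le W. \tag{15}$$

*The stopping argument.* Fix $x$ with $\sum x_i\ge m$. Let $U_1,\dots,U_n$ be auxiliary independent uniform variables on $[0,1]$, shared by all stages. At each stage, put

$$I=\{i:U_i<\gamma_ix_i/F_i(x_i)\},\qquad D=|I|+2j\big((u_i)_{i\notin I}\big).$$

A given set $I$ occurs with probability

$$\prod_{i\in I}\gamma_ix_i\prod_{i\notin I}(\alpha_i+\beta_ix_i)^2\Big/\prod_iF_i(x_i).$$

Here $\alpha_i+\beta_ix_i=(\alpha_i+\beta_ip_i)(1+u_i)$, and feasibility gives $\prod_iF_i(x_i)\ge z_t^m/e$. Lemma 3.1 therefore yields

$$P_U\{D=d\}\le e^3(n\Lambda)^2z_t^{-m}Q_d(x). \tag{16}$$

At the first stage all triples are $(1,0,0)$, so $D=0$. Each summand of the function $h$ in Lemma 3.1 lies in $[-\Lambda,1]$. Hence $D$ changes by at most $J=2\Lambda+5$ between consecutive stages. So either $k-J<D\le k$ at some stage, or $D\le k$ at the last stage.

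The probabilities of these events add up to at least $1$. The sum of the corresponding right sides of (16) is thus a nonnegative polynomial that is at least $1$ whenever $\sum x_i\ge m$. By (14) and (15), its expectation is at most

$$e^3(n\Lambda)^2\big(nTJe^5\Lambda^J+1\big)W. \qquad ∎$$

**Theorem 3.3** *Let $0<\kappa\le1$, and suppose the $X_i$ are $k$-wise independent with $k\ge\kappa n$. Then*

$$P\{X\ge m\}\le Cn^4\,\theta(\kappa)^n, \tag{17}$$

*where $C$ depends only on $p,\nu,\delta,\kappa$. In particular, the base is $\theta_{OPT}$ if $\kappa\ge\kappa^*$. For fully independent $X_i$, $P\{X\ge m\}\le(\theta_{OPT})^n$.*

**Proof:** Choose $L'\ge1$ such that $(L')^{-\kappa/\eta}z^*\le g(1)$. Consider the path in the $(z,L)$ plane that goes straight from $(1,L')$ to $(z(L'),L')$ and then follows $(z(L),L)$ as $L$ decreases to $1$. Along the whole path,

$$L^{-\kappa/\eta}z^{-b}B(a;z,L)\le\theta(\kappa)^{1/\eta}.$$

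On the first part this follows from $B\le z\le z^*$, and on the second from (9).

The path does not depend on $n$, and it is continuous and monotone in both coordinates. It can therefore be divided into $T=O(n)$ steps as in Lemma 3.2. Lemma 2.2 gives $W\le\theta(\kappa)^n$, which proves (17).

Under full independence, $P\{X\ge m\}\le z^{-m}\prod_iB(p_i;z,1)$ by Markov's inequality. Now apply Lemma 2.2 at $z=z^*$. ∎

We now compare the new base with (1). We have

$$\theta_{OPT}=\min_{z\ge1}z^{-(1+\delta)p}G(z),\qquad G(z)=z^{\bar\eta}(\bar a+az)^\eta,$$

and both minima in (1) are attained at points $z>1$.

The function $\log G(e^t)-pt$ and its derivative vanish at $0$. For $t>0$ its second derivative is $(p-\nu)e^t/(\bar a+ae^t)^2<(p-\nu)e^t$. Integrating twice shows that $\theta_{OPT}<\theta_{EXP}$.

If $\sigma>0$, then $\eta<1$. The function $x\mapsto\bar\eta z+\eta x-z^{\bar\eta}x^\eta$ and its derivative vanish at $x=z$, and its second derivative exceeds $\eta\bar\eta/z$ for $0<x<z$. Taking $x=\bar a+az$ and using $\sigma^2=\eta\bar\eta\bar a^2$, we get $\theta_{OPT}<\theta_{AG}$. If $\sigma=0$, these two bases coincide.

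Thus Theorem 3.3 implies both of Xia's bounds for every $n$. If $\sigma>0$ and $n$ is large, it improves both by an exponential factor, assuming only $\lceil\kappa^*n\rceil$-wise independence.

## 4 Optimality Using Krawtchouk Polynomials

Give the functions on $\{0,\dots,M\}$ the $L^2$ norm $\|\cdot\|$ of the binomial distribution with parameters $M$ and $\xi$. The Krawtchouk polynomials are defined by

$$(1+\bar\xi w)^i(1-\xi w)^{M-i}=\sum_{j=0}^MK_j(i)w^j. \tag{18}$$

We use their standard properties (Koekoek, Lesky and Swarttouw, 2010, Section 9.11). They are orthogonal, $K_j$ has degree $j$, and $\|K_j\|^2=\binom Mj(\xi\bar\xi)^j$. Also $\mathcal NK_j=jK_j$, where

$$\mathcal Nf(i)=\xi(M-i)\big(f(i)-f(i+1)\big)+\bar\xi i\big(f(i)-f(i-1)\big).$$

Write $f_e$ and $f_o$ for $f$ multiplied by the indicator of the even and of the odd integers, respectively.

**Lemma 4.1** *If $f$ is a polynomial of degree at most $d\le M\min(\xi,\bar\xi)-1$, then $\|f\|\le4M\|f_e\|$.*

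**Proof:** Let $d_0=M\min(\xi,\bar\xi)$. Only the diagonal part of $\mathcal N$ contributes to $\langle f_o,\mathcal Nf_o\rangle$, so this quantity is at least $d_0\|f_o\|^2$. Hence

$$\sqrt{d_0}\,(\|f\|-\|f_e\|)\le\|\mathcal N^{1/2}(f-f_e)\|\le\sqrt d\,\|f\|+\sqrt M\,\|f_e\|.$$

The lemma follows from $\sqrt{d_0}-\sqrt d\ge1/(2\sqrt M)$. ∎

**Lemma 4.2** *Fix $0<\kappa\le\kappa^*$, and let $\tau=\kappa/\eta$. Suppose that $\xi=a+O(1/N)$, and that $k=\tau N+O(1)$ and $m'=bN+O(1)$ are integers. Then there is a constant $C$ such that, for large $N$, some $k$-wise independent family of $N$ Bernoulli variables with mean $\xi$ has sum $m'$ with probability at least $N^{-C}\theta(\kappa)^{N/\eta}$.*

**Proof:** Let $Z$ be binomial with parameters $N$ and $\xi$. An exchangeable Bernoulli family is $k$-wise independent with mean $\xi$ if its sum has the same first $k$ moments as $Z$. By linear programming duality, the largest mass at $m'$ of such a sum is the minimum of $\mathbf EQ(Z)$ over polynomials $Q$ of degree at most $k$ with $Q\ge0$ on $\{0,\dots,N\}$ and $Q(m')=1$.

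Fix such a $Q$. The sign $\lesssim$ hides a factor $N^{C}$, with $C$ independent of $N$ and $Q$. Take $L$ and $y$ from Lemma 2.3, and define $\lambda_0,\lambda_1$ by (6) with the present $\xi$. They differ from their values at $a$ by factors $1+O(1/N)$.

*Passing to half-integers.* If $\tau<2\min(a,\bar a)$, let $R=0$. Otherwise $a<1/2$, and we let $R$ be the least nonnegative integer with $k-R\le2(N-R)\xi-1$. Put $M=2(N-R)$ and $d=k-R$. For large $N$, Lemma 4.1 applies to this $d$, and $R=rN+O(1)<m'$. If $R>0$, then by the choice of $R$ and Lemma 2.3,

$$d=M\xi+O(1),\qquad La<\bar a,\qquad\lambda_1=L\xi+O(1/N). \tag{19}$$

With $(x)_R=x(x-1)\cdots(x-R+1)$, define for $0\le i\le M$

$$f(i)=\frac{Q(R+i/2)}{(R+i/2)_R}=\sum_{j=0}^Mf_j\frac{K_j(i)}{\|K_j\|},\qquad\text{and let}\qquad\Delta=\frac{\mathbf EQ(Z)}{(N)_R\,\xi^R}.$$

The values $f(2l)$ are nonnegative, and

$$\sum_l\binom{N-R}l\xi^l\bar\xi^{N-R-l}f(2l)\le\Delta.$$

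By Vandermonde's identity and log-concavity, $\binom{N-R}l^2\le\binom M{2l}\le(N+1)\binom{N-R}l^2$. Consequently,

$$\|f_e\|\lesssim\Delta. \tag{20}$$

*The coefficients of $f$.* We claim that

$$\sum_{j>d}L^{j-d}|f_j|\lesssim\Delta. \tag{21}$$

If $R=0$, the left side vanishes, so suppose $R>0$. By partial fractions, $Q(x)/(x)_R$ is a polynomial of degree at most $d$ plus $\sum_{l<R}c_l/(x-l)$, where $|c_l|=Q(l)/(l!\,(R-1-l)!)$. Thus, up to a polynomial of degree at most $d$, $f(i)$ equals

$$\int_0^1\psi(v)\,v^{i/2}\,dv,\qquad\psi(v)=\sum_{l<R}c_lv^{R-1-l}.$$

Bounding $\psi$ term by term, extending the range to $[0,\bar\xi/\xi]$ and evaluating the beta integrals, we find

$$\int_0^1|\psi(v)|(\bar\xi-\xi v)^{N-R}dv\le\sum_{l<R}\frac{Q(l)P\{Z=l\}}{(N)_R\,\xi^R}\le\Delta. \tag{22}$$

Let $\zeta=\sqrt v$ and $w=(\zeta-1)/(\bar\xi+\xi\zeta)$, so that $|w|\le1/\bar\xi$. By (18),

$$\zeta^i=(\bar\xi+\xi\zeta)^M\sum_jK_j(i)w^j.$$

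By (19), for $j\ge d$ and large $N$,

$$L|w|\,\frac{\|K_{j+1}\|}{\|K_j\|}\le\frac{La}{\bar a}+O(1/N)<1.$$

Also $\|K_d\|^2\le\bar\xi^{\,2d-M}$. Therefore

$$(\bar\xi+\xi\zeta)^M\sum_{j>d}L^{j-d}|w|^j\|K_j\|\le M\bar\xi^{M/2}(1+\xi\zeta/\bar\xi)^{M-d}(1-\zeta)^d. \tag{23}$$

For $\xi<1/2$ and $0\le\zeta\le1$,

$$(1+\xi\zeta/\bar\xi)^{2\bar\xi}(1-\zeta)^{2\xi}\le1-\xi\zeta^2/\bar\xi .$$

Indeed, the two sides agree at $0$, and their logarithmic derivatives are $-2\xi\zeta/(\bar\xi-(\bar\xi-\xi)\zeta-\xi\zeta^2)$ and $-2\xi\zeta/(\bar\xi-\xi\zeta^2)$.

Raise this inequality to the power $d/(2\xi)=M/2+O(1)$. Both $1+\xi\zeta/\bar\xi$ and $1-\xi\zeta^2/\bar\xi$ are bounded away from $0$ and $\infty$. So the right side of (23) is $\lesssim(\bar\xi-\xi v)^{N-R}$, uniformly in $v$. Integrating against $|\psi|$ and using (22) proves (21).

By (20) and (21), the polynomial $\tilde f=\sum_{j\le d}f_jK_j/\|K_j\|$ satisfies $\|\tilde f_e\|\lesssim\Delta$. Lemma 4.1 then gives $\|\tilde f\|\lesssim\Delta$. Together with (21), this yields

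$$\sum_{j=0}^ML^j|f_j|\lesssim L^d\Delta. \tag{24}$$

*Evaluation at $m'$.* Let $i=2(m'-R)$ and $\Gamma=\binom{N-R}{m'-R}\lambda_1^{m'-R}\lambda_0^{N-m'}$. For complex $w$, apply (7) with $\alpha=1-\xi w$ and $\omega=1+\bar\xi w$. Keeping one term of a binomial expansion, we obtain

$$(1+L^2\xi\bar\xi|w|^2)^M\ge(\lambda_0|\alpha|^2+\lambda_1|\omega|^2)^M\ge\Gamma^2\,|\omega^i\alpha^{M-i}|^2 .$$

Given $j$, choose $|w|>0$ so that the $j$th term is the largest in the binomial expansion of the left side. Cauchy's estimate for (18) on that circle gives

$$\Gamma\,|K_j(i)|\le\sqrt{M+1}\,L^j\|K_j\|.$$

By (24), $\Gamma f(i)\lesssim L^d\Delta$. Since $f(i)=1/(m')_R$, this says that

$$L^{-k}\binom N{m'}(L\xi)^R\lambda_1^{m'-R}\lambda_0^{N-m'}\lesssim\mathbf EQ(Z).$$

By (19), Stirling's formula and (10), the left side is within a polynomial factor of $(L^{-\tau}g(L))^N=\theta(\kappa)^{N/\eta}$. ∎

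**Theorem 4.3** *Fix $0<p<1$, $p^2\le\nu<p$, $0<\delta<1/p-1$ and $0<\kappa\le1$. There is a constant $C$ such that, for all large $n$, there exist $\lceil\kappa n\rceil$-wise independent Bernoulli variables with $0<p_i<1$, $n^{-1}\sum p_i=p$, $n^{-1}\sum p_i^2=\nu$ and*

$$P\{X>m\}\ge n^{-C}\theta(\kappa)^n .$$

**Proof:** Let $N=\lceil\eta n\rceil-1$. Give the first $N$ variables the mean $\xi$ and the others the mean $\xi'$, where

$$\xi=p-\sigma\sqrt{\frac{n-N}N},\qquad\xi'=p+\sigma\sqrt{\frac N{n-N}} .$$

These parameters have the required $p$ and $\nu$. If $\sigma>0$, then $\xi=a+O(1/n)$ and $0<1-\xi'=O(1/n)$. If $\sigma=0$, then $\xi=\xi'=a$ and $n-N=1$.

Take the last $n-N$ variables independent of each other and of the first $N$. In either case, the probability that they all equal $1$ is bounded away from zero. On that event, $X>m$ whenever the first $N$ variables have sum

$$m'=\lfloor m\rfloor+1-(n-N)=bN+O(1).$$

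If $\kappa\le\kappa^*$, choose the first $N$ variables by Lemma 4.2 with $k=\lceil\kappa n\rceil$. If $\kappa>\kappa^*$, take them independent and apply Stirling's formula. ∎

Theorems 3.3 and 4.3 prove (5). They also show how much independence Xia's bounds need. For either base $\theta$ in (1) and all large $n$, the bound $P\{X>m\}\le\theta^n$ holds for every $\lceil\kappa n\rceil$-wise independent family with the given $p$ and $\nu$ if $\theta(\kappa)<\theta$. It fails for some such family if $\theta(\kappa)>\theta$.
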